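\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\1}{\mathbf{1}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KL}{\operatorname{KL}}

\title{On Negatively Associated Sampling Schemes and a Sharp Factor Two for the Star Discrepancy at Subexponential Sample Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far a sampling scheme of $N$ distinct points in $[0,1)^d$ can improve on plain Monte Carlo sampling if its point counts are negatively associated. This class contains generalized stratified sampling and determinantal sampling with uniform marginals. If $d\to\infty$, $N/d\to\infty$ and $\log N=o(d)$, the expected star discrepancy of every such scheme is at least $1/2-o(1)$ times that of Monte Carlo. An explicit stratification attains the factor $1/2$ if, in addition, $N$ grows faster than every power of $d$. For the same class and all $N\ge d\ge2$ we prove the lower bound $c\sqrt d\,N^{-1/2-1/(2d)}$ with an absolute constant $c>0$.

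Latin hypercube sampling lies outside this class. For $d\to\infty$ and $N/d\to\infty$ we show that it improves on Monte Carlo by a constant factor, that it is asymptotically optimal among schemes with independent coordinates, and that it does not reach the factor $1/2$.
\end{abstract}

\section{Introduction}

Let $\cM$ be a plain Monte Carlo (MC) sample, that is, $N$ independent uniform points in $[0,1)^d$. Its star discrepancy $D_N^*(\cM)$ bounds the integration error through the Koksma--Hlawka inequality. For $N\ge d$ its expectation is of order $\sqrt{d/N}$, with absolute constants in both directions \cite{HNWW01,Doe14}. We therefore measure a random $N$-point set $\cP$ by
\[
\kappa(\cP):=\sqrt{N/d}\;\E D_N^*(\cP).
\]

Dependent points can be much more regular than independent ones when $d$ is fixed and $N$ is large. Less is known in the pre-asymptotic regime, where $N$ is not exponential in $d$. Gnewuch and Hebbinghaus \cite{GH21} showed that a negative dependence condition keeps $\kappa(\cP)$ bounded, and they verified it for Latin hypercube sampling (LHS). Wnuk, Gnewuch and Hebbinghaus \cite{WGH19} developed this approach further and proved that generalized stratified sampling is negatively dependent for every choice of strata.

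These results show that negative dependence does little harm, but not that it helps. In fact, the resulting existence bounds have a larger constant for LHS than for MC, namely $2.6135$ against $2.4968$ \cite{GPW21}. The general existence bound has since been lowered to $2.3463$ \cite{Suz26}. Lower bounds of the right order are known for particular schemes: for MC \cite{Doe14}, for LHS \cite{DDG18}, and for jittered sampling with at least $d^d$ points \cite{Doe22}. They leave open what a well-chosen stratification or a repulsive point process can achieve.

We address this question for \emph{negatively associated} sampling schemes, meaning that the points are distinct and the numbers of points in disjoint sets are negatively associated. Our results are as follows.
\begin{enumerate}
\item[(A)] If $d\to\infty$, $N/d\to\infty$ and $\log N=o(d)$, every negatively associated scheme satisfies $\kappa(\cP)\ge(\frac12-o(1))\kappa(\cM)$.
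\item[(B)] If $d\to\infty$ and $\log N/\log d\to\infty$, an explicit stratified scheme satisfies $\kappa(\cP)\le(\frac12+o(1))\kappa(\cM)$.
\item[(C)] For all $N\ge d\ge2$, every negatively associated scheme satisfies $\kappa(\cP)\ge cN^{-1/(2d)}$.
\item[(D)] If $d\to\infty$ and $N/d\to\infty$, a Latin hypercube sample $\cL$ eventually satisfies $0.52\le\kappa(\cL)/\kappa(\cM)\le0.95$. No scheme with independent coordinates is asymptotically better.
\end{enumerate}
Thus, in the whole range between polynomial and exponential sample sizes, the best negatively associated scheme is worth $(4+o(1))N$ independent points, and stratification is enough to attain this optimum. By (C), gaining a large factor $K$ requires at least $(c'K)^{2d}$ points.

The mechanism behind (A) is the following. Conditioning a negatively associated scheme to contain a point $x$ displaces exactly one of its $N$ points. The displaced point carries at most $\log N$ nats of information about $x$, so it says almost nothing about some coordinate of $x$. Halving the cube along this coordinate splits the sample as if by fair coins. This restores the MC fluctuations at half their size, however regular the other coordinates are.

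In Section~\ref{SECT2} we review the notions of negative dependence and collect tools. Section~\ref{SECT3} contains the lower bounds (A) and (C). In Section~\ref{SECT4} we construct the optimal stratification and compare LHS with MC. Section~\ref{SECT5} relates the classes of schemes to each other and completes (D).

Some notation is needed. We write $[m]=\{1,\dots,m\}$, $z^{(i)}$ for the $i$-th coordinate of $z$, and $\lambda$ for Lebesgue measure. Put
\[
\mathcal C_0^d=\{[0,a):a\in[0,1]^d\},\qquad
\mathcal D_0^d=\{B\setminus A:A,B\in\mathcal C_0^d\}.
\]
The number of points of $\cP$ in $A$ is $\cP(A)$, and
\[
\Delta_\cP(A)=\frac{\cP(A)}N-\lambda(A),\qquad
D_N^*(\cP)=\sup_{B\in\mathcal C_0^d}|\Delta_\cP(B)|.
\]
The letters $c,C$ denote positive absolute constants. All asymptotic statements refer to
\begin{equation}\label{regime}
d\to\infty,\qquad N=N(d),\qquad N/d\to\infty .
\end{equation}

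\section{Review of Notions of Negative Dependence and Tools}\label{SECT2}

\subsection{$\gamma$-Negative Dependence and Negative Association}

As in \cite{WGH19}, a \emph{sampling scheme} is an exchangeable tuple $\cP=(p_l)_{l=1}^N$ of uniformly distributed points in $[0,1)^d$. It is \emph{$\mathcal D_0^d$-$\gamma$-negatively dependent} if
\[
\Prob(p_1,\dots,p_m\in A)\le\gamma\lambda(A)^m\qquad(m\in[N])
\]
whenever $A$ or its complement belongs to $\mathcal D_0^d$. Expanding the moment generating function of $\cP(A)$ shows that it is then at most $\gamma$ times the binomial one. This gives Bernstein's inequality in the form
\begin{equation}\label{bernstein}
\Prob(|\Delta_\cP(A)|\ge r)\le2\gamma\exp\Big(-\frac{Nr^2}{2\lambda(A)+2r/3}\Big),
\qquad A\in\mathcal D_0^d .
\end{equation}
One may take $\gamma=1$ for MC and for generalized stratified sampling \cite{WGH19}, and $\gamma=e^d$ for LHS \cite{GH21}; see also \cite[Theorem~2.2]{DG21}.

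Our lower bounds use the notion of Joag-Dev and Proschan \cite{JDP83}, applied to point counts.

\begin{definition}
A sampling scheme $\cP$ is \emph{negatively associated} if its points are almost surely distinct and
\[
\operatorname{Cov}\big(\phi(\cP(A_1),\dots,\cP(A_k)),\
\psi(\cP(A_{k+1}),\dots,\cP(A_m))\big)\le0
\]
for all disjoint Borel sets $A_1,\dots,A_m$ and all coordinatewise nondecreasing functions $\phi,\psi$.
\end{definition}

\begin{example}
In \emph{generalized stratified sampling} the cube is divided into $M\ge N$ strata of equal volume. A uniformly random set of $N$ strata is selected, and each of them receives an independent uniform point. If $M=N$ we speak of \emph{stratified sampling}.

The generating polynomial of the counts in a finite partition is a multiple of $e_N(L_1,\dots,L_M)$. Here $e_N$ is the elementary symmetric polynomial, and the $L_l$ are linear forms with nonnegative coefficients. This polynomial is stable, so the counts are negatively associated by polarization and \cite{BBL09}. The same argument covers MC.

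Determinantal point processes with Hermitian kernel are negatively associated as well \cite{Lyo14}. They give sampling schemes when the kernel is a projection of rank $N$ with constant diagonal, for instance onto any $N$ trigonometric or Walsh characters.
\end{example}

\subsection{Exchanging One Point}

Negative association enters only through the next lemma. Monotone couplings of this kind are classical in Poisson approximation \cite{BHJ92}. For determinantal processes see \cite{Gol10,MO21}.

\begin{lemma}\label{exchange}
Let $\cP$ be a negatively associated sampling scheme. It can be coupled with a uniform point $x$, independent of $\cP$, and a point $y\in\cP$ such that $\cP'=(\cP\setminus\{y\})\cup\{x\}$ satisfies
\begin{equation}\label{stein}
\E\Big[\Big(\sum_{p\in\cP}f(p)-N\!\int\! f\,d\lambda\Big)\Phi(\cP)\Big]
=N\,\E\big[f(x)\big(\Phi(\cP')-\Phi(\cP)\big)\big]
\end{equation}
for all bounded measurable $f$ and all bounded measurable symmetric $\Phi$.
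\end{lemma}

\begin{proof}
Let $\cP'=(p'_l)$ be a copy of the scheme, and put $x=p'_1$. Divide $[0,1)^d$ into dyadic cubes of side $2^{-m}$. Let $Q$ be one of them and $\phi$ a nondecreasing function of the counts in the other cubes. Exchangeability and negative association give
\[
\E[\phi\mid x\in Q]=\frac{\E[\cP'(Q)\phi]}{\E\,\cP'(Q)}\le\E\phi .
\]
By Strassen's theorem on stochastic domination we can, conditionally on $x\in Q$, construct a scheme $\cP$ with the original law such that $\cP'(Q')\le\cP(Q')$ for all cubes $Q'\ne Q$. Do this for every $Q$. Then $\cP$ is independent of the cube containing $x$.

Let $m\to\infty$ and take a weak subsequential limit of the laws of $(\cP,\cP')$ on $[0,1]^{2dN}$. In the limit, $x$ and $\cP$ are independent. Since the points are distinct, $x$ is the only point of $\cP'$ in its cube with probability tending to one. On this event
\[
\min_\iota\ \max_{2\le l\le N}\|p'_l-p_{\iota(l)}\|_\infty\le2^{-m},
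\]
where $\iota$ runs over the injections into $[N]$. The left side is continuous, so it vanishes almost surely in the limit. Hence $\cP'\setminus\{x\}\subseteq\cP$, and we let $y$ be the remaining point of $\cP$.

By exchangeability, $\E[\sum_{p\in\cP}f(p)\Phi(\cP)]=N\E[f(x)\Phi(\cP')]$. By independence, $\int f\,d\lambda\cdot\E\Phi(\cP)=\E[f(x)\Phi(\cP)]$. This proves \eqref{stein}.
\end{proof}

\subsection{Maxima of Gaussian Processes}

Let $W$ be the centered Gaussian process on $L^2([0,1)^d)$ with $\E W(h)W(h')=\langle h,h'\rangle$. For a finite family $(h_t)_{t\in T}$ we use three standard facts; see, e.g., \cite{AT07,BLM13}.

\begin{enumerate}
\item[(G1)] If $\Pi$ is an orthogonal projection and $(c_t)$ is independent of $W$, then
\[
\E\max_t|W(\Pi h_t)|\le\E\max_t|W(h_t)|\le\E\max_t|W(h_t)+c_t|.
\]
The first inequality is Jensen's. The second follows from the symmetry of $W$ and the triangle inequality.
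\item[(G2)] If $\|h_t\|_2\le v$ and $T=T_1\cup\dots\cup T_M$, Gaussian concentration gives
\[
\E\max_{t\in T}W(h_t)\le\max_l\E\max_{t\in T_l}W(h_t)+v\sqrt{2\log M}.
\]
The same holds for $|W(h_t)|$.
\item[(G3)] (Sudakov--Fernique) If centered Gaussian vectors satisfy $\E(X_t-X_{t'})^2\le\E(Y_t-Y_{t'})^2$ for all $t,t'$, then $\E\max X_t\le\E\max Y_t$.
\end{enumerate}

For $\beta>0$, the function $F(z)=\beta^{-1}\log\sum_{\alpha\in T}e^{\beta z_\alpha}$ on $\R^T$ satisfies
\begin{equation}\label{softmax}
0\le F(z)-\max_\alpha z_\alpha\le\frac{\log|T|}\beta,\qquad
\sum|\partial_{\alpha\alpha'}F|\le2\beta,\qquad
\sum|\partial_{\alpha\alpha'\alpha''}F|\le6\beta^2,
\end{equation}
where the sums run over all indices; see \cite{CCK13}.

\section{New Lower Discrepancy Bounds}\label{SECT3}

\subsection{The Factor One Half}

\begin{theorem}\label{main}
Assume \eqref{regime} and $\log N=o(d)$. Then every sequence of negatively associated sampling schemes satisfies
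\[
\E D_N^*(\cP)\ge\Big(\frac12-o(1)\Big)\,\E D_N^*(\cM).
\]
\end{theorem}

Before the proof we discretize the discrepancy and express the MC benchmark as a Gaussian maximum. Fix $\delta\in\{\frac12,\frac14,\dots\}$. Terms $O(\cdot)$ and $o(\cdot)$ may depend on $\delta$, and we let $\delta\to0$ at the very end.

We use logarithmic coordinates, as in \cite{Suz26}. For $t\in[0,\infty)^d$ put
\[
\bar t=\frac1d\sum_{i=1}^dt_i,\qquad B_t=\prod_{i=1}^d[0,e^{-t_i/d}),
\]
so that $\lambda(B_t)=e^{-\bar t}$. Let
\[
\Gamma=\{t\in(\delta\N_0)^d:\bar t\le1/\delta\},\qquad
g=d^{-1/2}\,\E\max_{t\in\Gamma}|W(\1_{B_t})|.
\]
Then $|\Gamma|=\binom{d+d\delta^{-2}}d=e^{O(d)}$. If $n=o(d)$, the number of vectors in $\Gamma$ with at most $n$ nonzero entries is at most
\begin{equation}\label{sparse}
\binom dn\binom{n+d\delta^{-2}}n=e^{o(d)}.
\end{equation}

Define
\[
\omega_\cP(\delta)=\sup\{|\Delta_\cP(B\setminus A)|:
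A,B\in\mathcal C_0^d,\ A\subseteq B,\ \lambda(B\setminus A)\le\delta\}.
\]
Every nonempty anchored box $B_{t'}$ lies in a box $B_t$ with $t\in\Gamma$ and $\lambda(B_t\setminus B_{t'})\le\delta$. To find $t$, round $t'$ down to the grid. If the resulting mean exceeds $1/\delta$, lower the entries until it equals $1/\delta$, and use $e^{-1/\delta}\le\delta$. Consequently
\begin{equation}\label{net}
0\le D_N^*(\cP)-\max_{t\in\Gamma}|\Delta_\cP(B_t)|\le\omega_\cP(\delta).
\end{equation}

The next lemma is a local version of the chaining argument in \cite{Ais11,GH21}.

\begin{lemma}\label{modulus}
Assume \eqref{regime}. If $\cP$ is $\mathcal D_0^d$-$e^d$-negatively dependent, then
\[
\sqrt{N/d}\;\E\,\omega_\cP(\delta)\le\varepsilon_\delta+o(1),
\qquad\varepsilon_\delta:=C\sqrt{\delta\log(1/\delta)}.
\]
\end{lemma}

\begin{proof}
By \cite{Gne08}, for $k\ge1$ there is a family $\mathcal G_k$ of at most $1+(2e)^d(2^k+1)^d$ anchored boxes such that every anchored box lies between two members whose volumes differ by at most $2^{-k}$. Let $M_k$ be the maximum of $|\Delta_\cP(B\setminus A)|$ over $A\subseteq B$ in $\mathcal G_k\cup\mathcal G_{k+1}$ with $\lambda(B\setminus A)\le5\cdot2^{-k}$. A union bound in \eqref{bernstein} gives
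\[
\E M_k\le C\big(\sqrt{k2^{-k}d/N}+kd/N\big).
\]
Let $2^{-k_0}=\delta$ and $K=\lceil\log_2(N/d)\rceil$; eventually $K>k_0$. Given $A\subseteq B$ with $\lambda(B\setminus A)\le\delta$, choose successive inner and outer approximations $A_k,B_k\in\mathcal G_k$ with
\[
A_{k_0}\subseteq\dots\subseteq A_K\subseteq A\subseteq B\subseteq B_K\subseteq\dots\subseteq B_{k_0}.
\]
The step at level $k$ has volume at most $2^{-k}$, so $\lambda(B_{k_0}\setminus A_{k_0})\le5\delta$. Each of $A\setminus A_K$ and $B_K\setminus B$ lies in a difference of two nested members of $\mathcal G_K$ of volume at most $2^{-K}$. Its discrepancy is therefore at most $M_K+2^{-K}$. Hence
$\omega_\cP(\delta)\le3\sum_{k=k_0}^KM_k+2^{1-K}$.
Take expectations and use $K^2d/N=o(\sqrt{d/N})$.
\end{proof}

We also need Lindeberg's replacement method for maxima, in the spirit of \cite{Cha05,CCK13}.

\begin{lemma}\label{lindeberg}
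Assume \eqref{regime}. Let $\zeta_1,\dots,\zeta_N$ be independent centered vectors in $\R^\Gamma$ with $\max_{l,t}\E e^{3|\zeta_{l,t}|}=O(1)$. Let $G$ be centered Gaussian with the covariance of $\sum_l\zeta_l$. Then, uniformly in $(c_t)\in\R^\Gamma$,
\[
\E\max_t\Big|\sum_l\zeta_{l,t}+c_t\Big|=\E\max_t|G_t+c_t|+o(\sqrt{Nd}).
\]
\end{lemma}

\begin{proof}
Double the index set to remove the absolute values, and replace the maximum by $F$ with $\beta=(d/N)^{1/3}\le1$. Replace the $\zeta_l$ one at a time by independent centered Gaussian vectors with the same covariances. These also satisfy the moment assumption.

Given all other summands, $F$ depends on the current summand $\zeta$ through the additive term $\beta^{-1}\varphi(\beta)$. Here $\varphi(u)=\log\langle e^{u\zeta}\rangle$, and $\langle\cdot\rangle$ is an average over the indices with weights independent of $\zeta$. The expectations of $\varphi'(0)$ and $\varphi''(0)$ depend only on the mean and covariance of $\zeta$. Since $\varphi'''(u)$ is a third central moment, for $0\le u\le1$ we have
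\[
|\varphi'''(u)|\le8\langle|\zeta|^3e^{u\zeta}\rangle\langle e^{-u\zeta}\rangle
\le48\langle e^{3|\zeta|}\rangle .
\]
Each replacement thus changes $\E F$ by $O(\beta^2)$. The total error is $O(d/\beta+N\beta^2)=O(N^{1/3}d^{2/3})=o(\sqrt{Nd})$.
\end{proof}

For MC the Gaussian vector in Lemma~\ref{lindeberg} is $\sqrt N\,(W(\1_{B_t})-\lambda(B_t)W(1))$, and the second term is negligible. Together with \eqref{net} and Lemma~\ref{modulus} this yields
\begin{equation}\label{MC}
g-o(1)\le\kappa(\cM)\le g+\varepsilon_\delta+o(1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $(\cP,x,y)$ be as in Lemma~\ref{exchange}. Put $n=\lceil\sqrt{d\log N}\,\rceil$ and $d'=d-n$. Then $n=o(d)$ and $\log N=o(n)$.

\emph{Step 1: a coordinate that $y$ does not predict.}
For $j>d'$ let $\sigma_j(z)=1$ if $z^{(j)}<1/2$, and $\sigma_j(z)=-1$ otherwise. Put
\[
\mu_j=\E\big[\sigma_j(x)\bigm|\cP,\,x^{(1)},\dots,x^{(d')},\,y\big].
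\]
Given $\cP$ and $x^{(1)},\dots,x^{(d')}$, the $\sigma_j(x)$ are independent fair signs, and the sign of $\mu_j$ is a function $s_j(y)$ of $y\in\cP$. The maximal inequality for $N$ sums of $n$ fair signs gives
\[
\sum_{j>d'}\E|\mu_j|=\E\sum_{j>d'}\sigma_j(x)s_j(y)
\le\E\max_{p\in\cP}\sum_{j>d'}\sigma_j(x)s_j(p)\le\sqrt{2n\log N}.
\]
We may therefore fix a deterministic $j>d'$ with
\[
\tau:=\E|\mu_j|\le\sqrt{2(\log N)/n}=o(1).
\]

\emph{Step 2: Gaussian approximation of the signed counts.}
Let $\Gamma'$ consist of the $t\in\Gamma$ with $t_i=0$ for all $i>d'$, and let $T=\Gamma'\times\{-1,1\}$. For $\alpha=(t,e)\in T$ put $h_\alpha=e\1_{B_t}$ and $f_\alpha=\sigma_jh_\alpha$, and define
\[
X_\alpha=\sum_{p\in\cP}f_\alpha(p),\qquad
Y_\alpha=eN\Delta_\cP(B_t),\qquad
G_\alpha=\sqrt N\,W(h_\alpha),
\]
with $W$ independent of $(\cP,x,y)$. Note that $\int f_\alpha\,d\lambda=0$ and $\E G_\alpha G_{\alpha'}=N\langle f_\alpha,f_{\alpha'}\rangle$. Moreover,
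\begin{equation}\label{half}
X_\alpha+Y_\alpha=2eN\Delta_\cP\big(B_t\cap\{z^{(j)}<\tfrac12\}\big)\le2ND_N^*(\cP).
\end{equation}

We replace $X$ by $G$ while keeping $Y$, combining \eqref{stein} with Gaussian interpolation; compare \cite{Rol13}. For $0\le u\le1$ let
\[
Z_u=Y+\sqrt u\,X+\sqrt{1-u}\,G,\qquad\varphi(u)=\E F(Z_u).
\]
For $0<u<1$, Gaussian integration by parts gives
\begin{equation}\label{derivative}
\varphi'(u)=\frac1{2\sqrt u}\sum_\alpha\E[X_\alpha\partial_\alpha F(Z_u)]
-\frac N2\sum_{\alpha,\alpha'}\langle f_\alpha,f_{\alpha'}\rangle\,\E\,\partial_{\alpha\alpha'}F(Z_u).
\end{equation}
Passing from $\cP$ to $\cP'$ changes $Z_u$ by the vector
\[
V_\alpha=h_\alpha(x)-h_\alpha(y)+\sqrt u\,\big(f_\alpha(x)-f_\alpha(y)\big),
\qquad|V_\alpha|\le4.
\]
By \eqref{stein}, Taylor's formula and \eqref{softmax},
\[
\Big|\sum_\alpha\E[X_\alpha\partial_\alpha F(Z_u)]
-N\sum_{\alpha,\alpha'}\E\big[\partial_{\alpha\alpha'}F(Z_u)f_\alpha(x)V_{\alpha'}\big]\Big|\le48N\beta^2 .
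\]
Since $x$ is independent of $\cP$ and $\langle f_\alpha,h_{\alpha'}\rangle=0$, we have
\[
\E[f_\alpha(x)V_{\alpha'}\mid\cP]
=\sqrt u\,\langle f_\alpha,f_{\alpha'}\rangle
-\E\big[\sigma_j(x)h_\alpha(x)\big(h_{\alpha'}(y)+\sqrt u f_{\alpha'}(y)\big)\bigm|\cP\big].
\]
The value $h_\alpha(x)$ depends only on the first $d'$ coordinates of $x$. In the last term we may thus replace $\sigma_j(x)$ by $\mu_j$. Its absolute value is then at most $2\E[\,|\mu_j|\mid\cP]$, simultaneously for all $\alpha,\alpha'$.

The vector $Z_u$ is a function of $\cP$ and $W$. Hence the main terms in \eqref{derivative} cancel, and
\[
|\varphi'(u)|\le\frac N{2\sqrt u}\,(4\beta\tau+48\beta^2).
\]
Integrate over $u$ and use \eqref{softmax} and \eqref{half} to obtain
\[
2N\,\E D_N^*(\cP)\ge\E\max_\alpha(Y_\alpha+G_\alpha)
-\frac{\log|T|}\beta-4N\beta\tau-48N\beta^2 .
\]
Choose $\beta=K\sqrt{d/N}$, where $K\to\infty$ so slowly that $K\tau\to0$ and $K^2\sqrt{d/N}\to0$. All three errors are then $o(\sqrt{Nd})$. As $Y$ is independent of $G$, (G1) gives
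\begin{equation}\label{step2}
2\kappa(\cP)\ge d^{-1/2}\,\E\max_{t\in\Gamma'}|W(\1_{B_t})|-o(1).
\end{equation}

\emph{Step 3: the omitted coordinates.}
Write $t\in\Gamma$ as $v+w$, where $v\in\Gamma'$ and $w$ is supported on the last $n$ coordinates. For fixed $w$,
\[
\lambda(B_{v+w}\cap B_{v'+w})=e^{-\bar w}\lambda(B_v\cap B_{v'}).
\]
The expected maximum over the corresponding part of $\Gamma$ is therefore at most the one over $\Gamma'$. By \eqref{sparse} there are $e^{o(d)}$ parts, so (G2) shows that the right side of \eqref{step2} is at least $g-o(1)$. By \eqref{MC},
\[
2\kappa(\cP)\ge\kappa(\cM)-\varepsilon_\delta-o(1).
\]
Let $\delta\to0$ and recall that $\kappa(\cM)\ge c$ by \cite{Doe14}.
\end{proof}

\subsection{A Bound for All $N\ge d\ge2$}

\begin{theorem}\label{allN}
There is an absolute constant $c>0$ such that, for all $N\ge d\ge2$, every negatively associated sampling scheme satisfies
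\[
\E D_N^*(\cP)\ge c\,\sqrt d\;N^{-\frac12-\frac1{2d}}.
\]
\end{theorem}

We test with boxes from which slabs of width $1/d$ have been removed, as in \cite{Doe14}. No Gaussian approximation is needed, because for indicator functions the relevant terms in \eqref{stein} are nonnegative.

\begin{proof}
Write $D=D_N^*(\cP)$, and let $(\cP,x,y)$ be as in Lemma~\ref{exchange}. Let $H$ be the set of points having exactly two coordinates in $[1-1/d,1)$. Then $\lambda(H)=\frac12(1-1/d)^{d-1}\ge1/(2e)$. Let $J$ be an independent uniform element of $[d]$, and put
\[
\rho=|x^{(J)}-y^{(J)}|,\qquad m(r)=\E[\1_H(x)\min(\rho,r)].
\]
We first show that
\begin{equation}\label{mr}
\E D\ge\frac1{128}\sqrt{\frac d{Nr}}\;m(r)\qquad\text{for all }r\ge d/N.
\end{equation}

Put $\beta=\sqrt{d/(Nr)}\le1$. Fix $j\in[d]$, $\theta\in(0,1)$, and one of the intervals $I=[0,\theta)$ and $I=[\theta,1)$. For $t\in\{0,1\}^{[d]\setminus\{j\}}$ let
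\[
A_t=\{z:z^{(j)}\in I,\ z^{(i)}<1-t_i/d\text{ for }i\ne j\},\qquad X_t=N\Delta_\cP(A_t).
\]
Then $|X_t|\le2ND$. Let $\nu$ be the probability distribution with weights proportional to $e^{\beta X_t}$, and let $\nu'$ be its counterpart for $\cP'$. Put $\pi=\nu\{t:x\in A_t\}$ and $\pi'=\nu'\{t:x\in A_t\}$. By \eqref{stein},
\begin{equation}\label{gibbs}
2N\,\E D\ge\E\sum_tX_t\,\nu(t)=N\,\E(\pi'-\pi).
\end{equation}
The exchange does not decrease $X_t$ if $x\in A_t$, and does not increase it otherwise. Thus $\pi'\ge\pi$ always. If $y^{(j)}\notin I$, then $y$ lies in no $A_t$, and
\begin{equation}\label{gain}
\pi'-\pi=\frac{(e^\beta-1)\pi(1-\pi)}{1+(e^\beta-1)\pi}\ge\frac\beta2\,\pi(1-\pi).
\end{equation}

Let $K=\{i\ne j:x^{(i)}\ge1-1/d\}$, and let $\nu_K$ be the marginal of $\nu$ on $K$. Write $\KL$ for relative entropy with respect to the uniform distribution. We have $\KL(\nu)\le4\beta ND$. The set $K$ is independent of $(\cP,x^{(j)})$ and contains each index with probability $1/d$. Shearer's entropy inequality therefore gives
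\begin{equation}\label{shearer}
\E[\KL(\nu_K)\mid\cP,x^{(j)}]\le\KL(\nu)/d\le4\beta ND/d .
\end{equation}

Consider the event
\[
\mathcal E=\{x\in H,\ x^{(j)}\in I,\ |x^{(j)}-\theta|\le r,\ y^{(j)}\notin I\}.
\]
On $\mathcal E$ we have $|K|\in\{1,2\}$ and $\pi=\nu_K(0)$. By Pinsker's inequality,
\[
\pi(1-\pi)\ge\tfrac18-2(\pi-2^{-|K|})^2\ge\tfrac18-\KL(\nu_K).
\]
The conditions $x^{(j)}\in I$ and $|x^{(j)}-\theta|\le r$ hold together with probability at most $r$. Combining \eqref{gibbs}--\eqref{shearer}, we get
\[
2\,\E D\ge\frac\beta2\Big(\frac{\Prob(\mathcal E)}8-\frac{4\beta Nr}d\,\E D\Big)
=\frac\beta{16}\Prob(\mathcal E)-2\,\E D .
\]
The average of $\Prob(\mathcal E)$ over $j$, $\theta$ and the two choices of $I$ is $m(r)/2$. This proves \eqref{mr}.

It remains to use that $x$ is rarely very close to any of the $N$ points of $\cP$. For $\eta>0$,
\[
\lambda\Big\{z\in\R^d:\sum_i|z^{(i)}/\eta|^{1/4}\le d\Big\}
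\le\Big(e\int_\R e^{-|u/\eta|^{1/4}}du\Big)^d=(48e\eta)^d .
\]
Take $\eta=N^{-1/d}/(192e)$. The translates of this set to the points of $\cP$ have total volume at most $4^{-d}\le1/16$. As $x$ is independent of $\cP$,
\[
\E[\1_H(x)\rho^{1/4}]\ge\Big(\frac1{2e}-\frac1{16}\Big)\eta^{1/4}\ge\frac{\eta^{1/4}}9 .
\]

Let $A=\sup_{r\ge d/N}m(r)/\sqrt r$ and $r_0=18^{-4}\eta$. Since $N^{1-1/d}\ge d/2$, we have $d/N\le C_0r_0$ for an absolute constant $C_0\ge1$. For $r\ge r_0$ it follows that
\[
\Prob(x\in H,\ \rho>r)\le\frac{m(r)}r\le\frac{m(C_0r)}r\le A\sqrt{C_0/r}.
\]
Integrating this tail bound gives
\[
\frac{\eta^{1/4}}9\le r_0^{1/4}+\frac{A\sqrt{C_0}}4\int_{r_0}^\infty r^{-5/4}dr
=\frac{\eta^{1/4}}{18}+A\sqrt{C_0}\,r_0^{-1/4}.
\]
Hence $A\ge c\sqrt\eta$, and \eqref{mr} completes the proof.
\end{proof}

\begin{remark}
For $N=m^d$ with $m\ge d\ge2$, jittered sampling has expected star discrepancy of order $d\sqrt{1+\log(m/d)}\,N^{-1/2-1/(2d)}$ \cite{Doe22}. So the exponent of $N$ in Theorem~\ref{allN} is optimal in every dimension $d\ge2$. Letting $m/d\to\infty$ also shows that Theorem~\ref{main} needs some upper restriction on $N$.
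\end{remark}

\section{Examples of Sampling Schemes that Improve on Monte Carlo}\label{SECT4}

\subsection{An Optimal Stratification}

Our strata record which coordinates of a point are very close to $1$, and how close they are. Assume $\log N/\log d\to\infty$, and put
\[
k=\Big\lfloor\min\Big\{\log_2d,\ \frac{\log N}{12\log d}\Big\}\Big\rfloor ,
\]
so that $k\to\infty$. For a point $z$ let $u_i=-d\log z^{(i)}$. Under $\lambda$ the $u_i$ are independent exponential variables with mean $d$, and $B_t=\{u_i>t_i\text{ for all }i\}$.

Call coordinate $i$ \emph{marked} if $u_i\le k$. The \emph{profile} of $z$ is the set of pairs $(i,\lceil2^ku_i\rceil)$ with $i$ marked. The number of profiles with at most $2k$ marked coordinates is at most
\[
(1+dk2^k)^{2k}\le d^{6k}\le\sqrt N .
\]
List the corresponding classes of points in any order, followed by the set $R$ of all remaining points. Cut this list into $N$ consecutive pieces of volume $1/N$, dividing a set along the first coordinate where necessary. Let $\cP^\star$ be stratified sampling with these pieces as strata.

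\begin{theorem}\label{strat}
Assume \eqref{regime}.
\begin{itemize}
\item[(i)] Stratified sampling with any $N$ strata of equal volume satisfies $\E D_N^*(\cP)\le(1+o(1))\,\E D_N^*(\cM)$.
\item[(ii)] If $\log N/\log d\to\infty$, then $\E D_N^*(\cP^\star)\le(\frac12+o(1))\,\E D_N^*(\cM)$.
\end{itemize}
In particular, if $\log N/\log d\to\infty$ and $\log N=o(d)$, then
\[
\inf_\cP\ \frac{\E D_N^*(\cP)}{\E D_N^*(\cM)}\longrightarrow\frac12,
\]
where the infimum is taken over all negatively associated sampling schemes.
\end{theorem}

\begin{proof}
Let $\Pi$ be the orthogonal projection that subtracts from a function its mean on each stratum. Before the random relabelling, the points are independent. The covariance of the counts in $B_t$ and $B_{t'}$ is $N\langle\Pi\1_{B_t},\Pi\1_{B_{t'}}\rangle$. By \eqref{net} and Lemmas~\ref{modulus} and~\ref{lindeberg},
\begin{equation}\label{stratG}
\kappa(\cP)\le d^{-1/2}\,\E\max_{t\in\Gamma}|W(\Pi\1_{B_t})|+\varepsilon_\delta+o(1).
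\end{equation}
Statement (i) follows from (G1) and \eqref{MC}.

For (ii), let $q_t$ be the conditional expectation of $\1_{B_t}$ given the profile, and put $h_t=\1_{B_t}-q_t$. The number of marked coordinates has mean and variance at most $k$, so $\lambda(R)\le1/k$. The strata that are not contained in a single profile class thus have total volume at most $N^{-1/2}+1/k$. On all other strata $\Pi q_t$ vanishes. Therefore $\max_t\|\Pi q_t\|_2=o(1)$, and (G1) and (G2) give
\begin{equation}\label{residual}
\E\max_{t\in\Gamma}|W(\Pi\1_{B_t})|\le\E\max_{t\in\Gamma}|W(h_t)|+o(\sqrt d).
\end{equation}

Split $t\in\Gamma$ as $t=v+w$ with $v_i=\min(t_i,k)$. Both $v$ and $w$ belong to $\Gamma$. Once $2^{-k}\le\delta$, the box $B_v$ is a union of profile classes. On $B_v$ every coordinate with $w_i>0$ is unmarked. Since the exponential distribution is memoryless,
\[
q_t=e^{-\bar w}\1_{B_v}.
\]
For two vectors $t=v+w$ and $t'=v'+w$ with the same $w$, we obtain
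\[
\langle h_t,h_{t'}\rangle=e^{-\bar w}(1-e^{-\bar w})\,\lambda(B_v\cap B_{v'}).
\]
The factor in front is at most $1/4$. For each fixed $w$, the expected maximum of $|W(h_t)|$ is therefore at most $\frac12g\sqrt d$.

The vector $w$ has at most $d/(\delta k)=o(d)$ nonzero entries. By \eqref{sparse} and (G2), the right side of \eqref{residual} is at most $(\frac12g+o(1))\sqrt d$. Now \eqref{stratG} and \eqref{MC} give
\[
\kappa(\cP^\star)\le\tfrac12\kappa(\cM)+\varepsilon_\delta+o(1).
\]
Let $\delta\to0$. The last assertion follows from Theorem~\ref{main}.
\end{proof}

\begin{remark}
The quantity $g$ in \eqref{MC} does not depend on $N$. Under \eqref{regime}, multiplying the MC sample size by four therefore asymptotically halves the expected star discrepancy. This justifies the comparison with $4N$ independent points in the introduction.
\end{remark}

\subsection{Latin Hypercube Sampling}

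A Latin hypercube sample $\cL$ is built from independent uniform permutations $\pi_1,\dots,\pi_d$ of $[N]$. The $i$-th coordinate of its $l$-th point is chosen independently and uniformly in $[(\pi_i(l)-1)/N,\pi_i(l)/N)$. For $N,d\ge2$ its pair intensity equals $N^2(N/(N-1))^{d-1}>N^2$ on its support. Hence $\cL$ is not negatively associated and needs a separate analysis.

\begin{theorem}\label{LHS}
Assume \eqref{regime}. Then, for all sufficiently large $d$,
\[
0.52\le\frac{\E D_N^*(\cL)}{\E D_N^*(\cM)}\le0.95
\qquad\text{and}\qquad
0.45\le\kappa(\cL)\le0.73 .
\]
\end{theorem}

For a fixed integrand, LHS asymptotically removes the additive part \cite{Ste87}. We need this uniformly over boxes in growing dimension. The next lemma is a version of Stute's representation of the empirical copula process \cite{Stu84}. For margins of fixed order in high dimension, see \cite{BP24}.

Realize $\pi_i$ as the ranks of the $i$-th coordinates of an MC sample $\cM=(U_l)_{l=1}^N$. For $t\in\Gamma$ write $a_i=e^{-t_i/d}$ and
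\[
\ell_t(z)=\1_{B_t}(z)-e^{-\bar t}-\sum_{i=1}^d\frac{e^{-\bar t}}{a_i}\big(\1_{\{z^{(i)}<a_i\}}-a_i\big).
\]
This is the projection of $\1_{B_t}$ onto the orthogonal complement of the additive functions.

\begin{lemma}\label{copula}
Assume \eqref{regime}. Uniformly in $(c_t)\in\R^\Gamma$,
\[
\E\max_{t\in\Gamma}|N\Delta_\cL(B_t)+c_t|
=\E\max_{t\in\Gamma}|\sqrt N\,W(\ell_t)+c_t|+o(\sqrt{Nd}).
\]
\end{lemma}

\begin{proof}
Let $\hat a_i=N^{-1}\#\{l:U_l^{(i)}<a_i\}$, $\hat B_t=[0,\hat a)$, and $\varrho=\max_{t\in\Gamma}\sum_i|\hat a_i-a_i|$. For fixed $t$ and fixed signs, $N\sum_i\pm(\hat a_i-a_i)$ is a sum of independent centered variables bounded by one. Its variance is at most $N\sum_i(1-a_i)\le N/\delta$. Bernstein's inequality and a union bound over the $2^d|\Gamma|$ choices give $\E\varrho^2=O(d/N)$.

The $l$-th point of $\cL$ lies in $\hat B_t$ exactly when $U_l\in B_t$. Therefore
\[
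\Delta_\cL(\hat B_t)=\Delta_\cM(B_t)-\Big(\prod_i\hat a_i-\prod_ia_i\Big).
\]
The second derivatives of the product are bounded by one on $[0,1]^d$. So the right side differs from $N^{-1}\sum_l\ell_t(U_l)$ by at most $\varrho^2$. Comparing both boxes with their intersection gives $|\Delta_\cL(\hat B_t)-\Delta_\cL(B_t)|\le2\omega_\cL(\varrho)$. For every fixed $\delta'\in\{\frac12,\frac14,\dots\}$, Lemma~\ref{modulus} yields
\[
\E\,\omega_\cL(\varrho)\le\E\,\omega_\cL(\delta')+\Prob(\varrho>\delta')
\le(\varepsilon_{\delta'}+o(1))\sqrt{d/N}.
\]
Since $\delta'$ is arbitrary,
\[
\E\max_{t\in\Gamma}\Big|N\Delta_\cL(B_t)-\sum_l\ell_t(U_l)\Big|=o(\sqrt{Nd}).
\]
Finally, $|\ell_t(z)|\le1+1/\delta+\#\{i:z^{(i)}\ge a_i\}$. The last term is a sum of independent indicators with mean at most $1/\delta$, so Lemma~\ref{lindeberg} applies.
\end{proof}

Put $g_\cL=d^{-1/2}\E\max_{t\in\Gamma}|W(\ell_t)|$. As in \eqref{MC}, we conclude that
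\begin{equation}\label{LHSG}
g_\cL-o(1)\le\kappa(\cL)\le g_\cL+\varepsilon_\delta+o(1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{LHS}]
For the nonempty slices $\Gamma_s=\{t\in\Gamma:\bar t=s\}$ define
\[
g(s)=d^{-1/2}\E\max_{t\in\Gamma_s}W(\1_{B_t}),\qquad
g_\cL(s)=d^{-1/2}\E\max_{t\in\Gamma_s}W(\ell_t).
\]
There are $O(d)$ slices. By (G2) and symmetry, $g=\max_sg(s)+o(1)$ and $g_\cL=\max_sg_\cL(s)+o(1)$.

For $t,t'\in\Gamma_s$ let $r=\frac1{2d}\sum_i|t_i-t'_i|\in[0,s]$. Then $\lambda(B_t\cap B_{t'})=e^{-s-r}$. The $i$-th additive components of the two indicators have inner product $e^{-2s}(e^{\min(t_i,t'_i)/d}-1)$. Hence
\begin{align}
\|\1_{B_t}-\1_{B_{t'}}\|_2^2&=2e^{-s}(1-e^{-r}),\label{inc1}\\
\|\ell_t-\ell_{t'}\|_2^2&=2e^{-s}(1-e^{-r})-e^{-2s}\sum_i|e^{t_i/d}-e^{t'_i/d}|.\label{inc2}
\end{align}

We compare with $\Lambda_t=d^{-1/2}\sum_ib_i(t_i)$, where the $b_i$ are independent standard Brownian motions. Its increments have variance $2r$. Recall that
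\begin{equation}\label{BM}
\E\sup_{u\ge0}(b(u)-\mu u)=\frac1{2\mu}\qquad(\mu>0).
\end{equation}
With $\mu=(2s)^{-1/2}$ this gives $\E\max_{\Gamma_s}\Lambda_t\le\sqrt{2sd}$.

\emph{Upper bounds.} The sum in \eqref{inc2} is at least $2r$, and $r\ge1-e^{-r}$. Thus (G3) gives
\begin{equation}\label{upper}
g(s)\le\sqrt{2se^{-s}},\qquad g_\cL(s)\le\sqrt{1-e^{-s}}\;g(s).
\end{equation}
By \eqref{MC} and \eqref{LHSG},
\[
\limsup\kappa(\cM)\le\sqrt{2/e},\qquad
\limsup\kappa(\cL)\le\sup_{s>0}\sqrt{2s(e^{-s}-e^{-2s})}=0.721\ldots
\]
The supremum is attained at $s=1.445\ldots$, the positive root of $(s-1)e^s=2s-1$.

\emph{Lower bounds.} Fix a dyadic rational $s>0$, and let $\delta$ be so small that $s\in\delta\N$ and $s\le1/\delta$. Let $\vartheta$ maximize $b(u)-\mu u$ for $\mu=(2s)^{-1/2}$. Differentiating \eqref{BM} in $\mu$ gives $\E\vartheta=s$, and hence $\E b(\vartheta)=\sqrt{2s}$. Put $\vartheta_\delta=\min(\delta\lfloor\vartheta/\delta\rfloor,1/\delta)$. Since $|b(\vartheta_\delta)|\le\vartheta+\sup_u(|b(u)|-u)$, dominated convergence gives $\E b(\vartheta_\delta)\to\sqrt{2s}$ as $\delta\to0$.

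For $i\le(1-\delta)d$ let $t_i$ be the value of $\vartheta_\delta$ for $b_i$. These values sum to at most $sd$, except with probability $O(1/d)$. Spread the deficit as evenly as the grid permits over the other coordinates. Their contribution has mean zero, because their values do not depend on their own Brownian motions. On the exceptional event take $t=(s,\dots,s)$. By the Cauchy--Schwarz inequality, this event changes $\E\Lambda_t$ by $O(1)$.

The resulting vector lies in the set $\Gamma_s^\circ$ of those $t\in\Gamma_s$ whose entries are at most $\delta^{-2}+1$. Therefore
\[
d^{-1/2}\,\E\max_{t\in\Gamma_s^\circ}\Lambda_t\ge(1-\delta)\,\E b(\vartheta_\delta)-o(1).
\]
On $\Gamma_s^\circ$ the sum in \eqref{inc2} is at most $(1+o(1))2r$. Also $1-e^{-r}\ge r(1-e^{-s})/s$ by concavity. Apply (G3) and let $\delta\to0$ to obtain
\[
\liminf\kappa(\cM)^2\ge2e^{-s}(1-e^{-s}),\qquad
\liminf\kappa(\cL)^2\ge2e^{-2s}(e^s-1-s).
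\]
Let $s\to\log2$ in the first inequality and take $s=5/4$ in the second. This gives $\liminf\kappa(\cM)\ge1/\sqrt2$ and $\liminf\kappa(\cL)>0.451$.

\emph{The ratio.} The lower bound follows from $0.451/\sqrt{2/e}>0.52$. For $s\le2.2$, \eqref{upper} gives $g_\cL(s)\le0.943\,g$. For $s\ge2.2$ the function $s(e^{-s}-e^{-2s})$ decreases, so \eqref{upper} gives $g_\cL(s)<0.66<0.943/\sqrt2$. In both cases $g_\cL(s)\le0.943\,\kappa(\cM)+o(1)$, uniformly in $s$. The upper bound now follows from \eqref{LHSG}.
\end{proof}

\section{Relations Between the Classes of Sampling Schemes}\label{SECT5}

A sampling scheme has \emph{independent coordinates} if the $d$ vectors $(p_l^{(i)})_{l=1}^N$, $i\in[d]$, are independent. Examples are MC, LHS, and LHS padded by Monte Carlo. This condition concerns all $N$ points, whereas the coordinatewise independence in \cite{WGH19} concerns pairs.

\begin{theorem}\label{indep}
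Assume \eqref{regime}. Every sequence of sampling schemes with independent coordinates satisfies
\[
\E D_N^*(\cP)\ge(1-o(1))\,\E D_N^*(\cL).
\]
\end{theorem}

\begin{proof}
Each coordinate vector is exchangeable. We may therefore write $p_l^{(i)}=z_{i,\pi_i(l)}$, where $z_{i,1}\le\dots\le z_{i,N}$ and the $\pi_i$ are independent uniform permutations, independent of $z$. Build $\cL$ from the same permutations.

For $t\in\Gamma$ put $k_i=\lceil Ne^{-t_i/d}\rceil$, and let $n_t$ be the number of $l$ with $\pi_i(l)\le k_i$ for all $i$. Then $|n_t-\cL(B_t)|\le d$. The closed anchored box with upper corner $(z_{i,k_i})_i$ contains at least $n_t$ points of $\cP$. The half-open box with the same corner contains at most $n_t$. Closed boxes are limits of half-open ones, so
\[
ND_N^*(\cP)\ge\max_{t\in\Gamma}\Big|n_t-N\prod_iz_{i,k_i}\Big|
\ge\max_{t\in\Gamma}|N\Delta_\cL(B_t)+c_t|-d,
\]
where $c_t=N(\lambda(B_t)-\prod_iz_{i,k_i})$ is independent of $\cL$. Condition on $z$ and apply Lemma~\ref{copula}, (G1) and \eqref{LHSG}. This gives
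\[
\kappa(\cP)\ge g_\cL-o(1)\ge\kappa(\cL)-\varepsilon_\delta-o(1).
\]
Let $\delta\to0$, and use that $\kappa(\cL)$ is bounded away from zero by Theorem~\ref{LHS}.
\end{proof}

For superpolynomial and subexponential $N$, the two classes are thus strictly ordered. The optimum among negatively associated schemes is half the MC discrepancy and is attained by $\cP^\star$. The optimum among schemes with independent coordinates is attained by LHS, and its ratio to MC stays away from both $1/2$ and $1$.

\begin{remark}
For polynomial $N$ with $N/d\to\infty$, Theorem~\ref{main} applies, but we do not determine whether its factor $1/2$ is attained. Theorems~\ref{main} and~\ref{allN} hold for every scheme that admits the coupling of Lemma~\ref{exchange}. We do not claim them for schemes that are only $\gamma$-negatively dependent or pairwise negatively dependent in the sense of \cite{WGH19}.
\end{remark}

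\end{document}
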